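# Efficiency of Bias-Corrected Factor Score Regression: Sharp Bounds for Standardized Effects Under Linear-Normal Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias-corrected factor score regression (FSR) is $\sqrt n$-consistent, and in simulations it is about as precise as one-stage maximum likelihood (ML). We determine how much of this precision can be guaranteed. We consider standardized structural parameters when each latent variable is measured by its own linear-normal scale of at least three items. Suppose that no item supplies more than half of its scale's information. Then, for every regular parametric structural model, a suitable second stage based on Bartlett scores has asymptotic efficiency at least 2/3. For normal latent variables with unrestricted correlations, least squares is such a second stage. Both constants are sharp in simple normal latent regression, and the worst-case efficiency drops to zero once a larger share is allowed. In that model we also find the exact worst case for the best single linear score per scale, whose variance can grow as the square of the ML variance. The lower bounds apply to every estimator computed from the scores and the within-scale covariance matrices, when the scoring weights are smooth functions of those matrices. In contrast, two linear scores per scale, the second tuned by a pilot estimate, attain full efficiency for every regular structural model.

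*Keywords:* latent variable models, factor score regression, asymptotic efficiency, local asymptotic minimax bounds, indirect inference, summed scores

## Introduction

Theories about psychological constructs are commonly tested with latent variable (LV) models, in which a measurement model ties the LVs to observed items and a structural model ties the LVs to each other. Fitting both parts at once by maximum likelihood (ML) is asymptotically optimal. Many researchers nevertheless calibrate each scale separately, compute one score per construct, and analyze the scores. This procedure, *factor score regression* (FSR), is convenient but biased.

Liu et al. (2026) gave a general way to remove the bias and proved that the corrected estimator is $\sqrt n$-consistent. In their simulations it was about as precise as ML, and the type of score seemed not to matter. They did not prove either observation. The question has practical weight because data are often released only as scores, and information discarded in scoring cannot be recovered by a better correction algorithm.

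We answer the question for standardized structural parameters under linear-normal, independent-cluster measurement, with at least three positively loading items per scale. The *information* of an item is its squared loading divided by its unique variance. We call a scale *balanced* if no item has more than half of the scale's total information. There are four findings.

1. With balanced scales and any regular structural model, bias correction of a suitable statistic of the Bartlett scores has an asymptotic covariance matrix (ACM) at most 3/2 times that of ML.
2. In simple normal latent regression, no second stage based on Bartlett scores can improve the constant 3/2. If the share one half is replaced by any larger number, no finite constant exists.
3. Better weights do not close the gap. In the same model, measure variance in units of the variance attainable if the LVs were observed. If ML has variance $K$, the best single linear score per scale yields at most $(K+1)^2/4$. This bound is sharp for every $K>1$.
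4. Two linear scores per scale attain the ML variance for any regular structural model, balanced or not. The second score is tuned by a pilot estimate. Without such tuning, full efficiency can require as many linear scores as items.

The lower bounds concern an analyst who receives the individual scores and the within-scale covariance matrices, the scoring weights being smooth functions of those matrices.

We first set up the model and review earlier work. We then prove the guarantees and the matching lower bounds. An algorithm, two numerical examples, and a discussion of limitations follow.

## Statistical Framework of Two-Stage Efficiency

### Linear-Normal Measurement Models

We observe $n$ independent copies of $Y=(Y_1^\top,\dots,Y_d^\top)^\top$. Scale $k$ has $p_k\ge3$ items and satisfies
$$Y_k=\lambda_k\eta_k+\Theta_k^{1/2}U_k,\qquad \Theta_k=\operatorname{diag}(\sigma_{k1}^2,\dots,\sigma_{kp_k}^2).$$
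The vectors $U_k$ are standard normal and independent of each other and of $\eta=(\eta_1,\dots,\eta_d)^\top$. The *nuisance parameters* $\nu$ are the loadings and unique variances, which are positive and otherwise unrestricted. The *focal parameters* $\varphi$ index the density $f_\varphi$ of $\eta$, under which every LV has mean zero and variance one. Write $\theta=(\nu^\top,\varphi^\top)^\top$. Unless stated otherwise, quantities are evaluated at the true value $\theta^*$, an interior point. We omit the index $k$ when discussing one scale.

Define the information $s$ of a scale and the *shares* $w_j$ of its items by
$$s=\sum_j\frac{\lambda_j^2}{\sigma_j^2},\qquad w_j=\frac{\lambda_j^2}{s\,\sigma_j^2}.$$
The scale is balanced if $\max_jw_j\le1/2$. Let $u$ be the unit vector with entries $\sqrt{w_j}$, and let $P=I-uu^\top$. The standardized responses $Z_k=\Theta_k^{-1/2}Y_k$ split into
$$F_k=u_k^\top Z_k=\sqrt{s_k}\,\eta_k+N_k,\qquad E_k=P_kZ_k .$$
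Here $N_k\sim\mathsf N(0,1)$ and $E_k\sim\mathsf N(0,P_k)$, and $\eta,N_1,E_1,\dots,N_d,E_d$ are independent. The Bartlett (1937) score is $x_k=F_k/\sqrt{s_k}$. The regression score from the same scale is another multiple of $F_k$, so our results for Bartlett scores also hold for regression scores.

Write $F=(F_1,\dots,F_d)^\top$ and $\xi=(s_1,\dots,s_d,\varphi^\top)^\top$. We call the structural model *regular* if two conditions hold.

- **A1.** The density $f_\varphi$ is positive and infinitely differentiable in $\varphi$. Uniformly near $\varphi^*$, each moment of $\eta$ is bounded, and each $\varphi$-derivative of $\log f_\varphi$ is bounded by a polynomial in $\|\eta\|$.
- **A2.** The Fisher information for $\xi$ in the distribution of $F$ is nonsingular.

Normal latent regression and latent moderation with normal predictors and errors, after centering and standardization, are regular.

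Let $D(a)$ denote the diagonal matrix with diagonal $a$, and let $\circ$ denote the elementwise product. For $0\le\kappa\le1$, define
$$M=P\circ P=I-2D(w)+ww^\top,\qquad J(\kappa)=\tfrac12M+\kappa\,[D(w)-ww^\top],\qquad T(\kappa)=w^\top J(\kappa)^{-1}w. \tag{1}$$

**Lemma 1.** *The matrix $M$ is positive definite, $T$ is nonincreasing, and*
$$\Gamma(w):=\frac{2+T(0)}{2+T(1)}=(1-\|w\|^2)(1+w^\top M^{-1}w).$$
*For a balanced scale, $\Gamma(w)\le3/2$.*

*Proof.* We have $\delta^\top M\delta=\operatorname{tr}[(PD(\delta)P)^2]$. If this vanishes, then $D(\delta)=uy^\top+yu^\top$ for some $y$. The off-diagonal entries give $y_i/u_i=-y_j/u_j$ for all $i\ne j$. With three or more items, this forces $y=0$ and hence $\delta=0$.

Monotonicity holds because $D(w)-ww^\top=D(u)PD(u)$ is positive semidefinite. Since $J(1)=(I-ww^\top)/2$, we have $2+T(1)=2/(1-\|w\|^2)$, which gives the formula for $\Gamma$.

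For the inequality, continuity allows us to assume $\max_jw_j<1/2$. The Sherman–Morrison formula gives
$$w^\top M^{-1}w=\frac g{1+g}<1,\qquad g=\sum_j\frac{w_j^2}{1-2w_j}.$$
Put $a=\|w\|$. If $a\ge1/2$, then $\Gamma\le(3/4)\cdot2$. If $a<1/2$, then $w_j\le a$ implies $g\le a^2/(1-2a)$. Therefore
$$\Gamma\le(1-a^2)\left[1+\frac{a^2}{(1-a)^2}\right]=1+\frac{2a^3}{1-a}\le\frac32 .\qquad\square$$

We also need the derivatives of the log-likelihood. Near $\theta^*$, hold $u$ at its true value and use coordinates $(s,v,\delta)$ for each scale, in which the loadings are $\Theta^{*1/2}(\sqrt s\,u+v)$ with $v\perp u$ and the unique variances are $\Theta^*[I+D(\delta)]$. Put
$$\mu_k=\mathbb E(\eta_k\mid F),\qquad \tau_k=\tfrac12\mathbb E(N_k^2-1\mid F),\qquad Q_k(\delta)=\tfrac12\{E_k^\top D(\delta)E_k-\operatorname{tr}[D(\delta)P_k]\}.$$
Differentiate the joint log-density of $(\eta,Y)$ and take conditional expectations given $Y$. The derivative $\ell_\xi$ is the same as in the model for $F$ alone. The derivatives in directions $v$ and $\delta$ for scale $k$ are
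$$\ell_v=\mu_k\,v^\top E_k,\qquad \ell_\delta=(w_k^\top\delta)\tau_k+(F_k-\sqrt{s_k}\,\mu_k)\,u_k^\top D(\delta)E_k+Q_k(\delta). \tag{2}$$
Note that $\mathbb E\,Q(\delta)Q(\delta')=\delta^\top M\delta'/2$.

The full information matrix is nonsingular. Indeed, if a linear combination of these derivatives vanishes, its quadratic part in $E_k$ gives $\delta=0$, its linear part then gives $v=0$, and A2 handles the rest.

We call a centered random vector $\Psi$ an *influence function* if $\mathbb E\,\Psi\ell_\nu^\top=0$ and $\mathbb E\,\Psi\ell_\varphi^\top=I$. Exactly one influence function has components in the span of the log-likelihood derivatives. It uniquely minimizes the covariance matrix and is called *efficient*. Its covariance matrix is the Cramér–Rao bound for $\varphi$, denoted $V_{\rm ML}$.

### Bias-Corrected Factor Score Regression

The first stage obtains $\hat\nu$ by fitting a one-factor model to each scale by normal-theory ML. The second stage averages a statistic $m(Y;\nu)$ that has the dimension of $\varphi$ and depends on $Y$ only through scores. Following Liu et al. (2026), let $h(\varphi;\nu)=\mathbb E_{\nu,\varphi}\,m(Y;\nu)$, and define $\hat\varphi_{\rm BC}$ as the solution near $\varphi^*$ of
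$$h(\varphi;\hat\nu)=\frac1n\sum_{i=1}^n m(Y^{(i)};\hat\nu). \tag{3}$$

We require $m$ to be smooth, with $m$ and its derivatives bounded by polynomials in the data, locally uniformly in the parameters. Under A1, the functions $\ell_\xi$, $\mu_k$, and $\tau_k$ meet this requirement. To see this, note that they and their derivatives are polynomials in posterior means of polynomially bounded functions. The density of $F$ satisfies $p(F)\ge c\,e^{-\|F\|^2}$ for some $c>0$. Thus $\mathbb E(e^{\|N\|^2/2}\mid F)=(2\pi)^{-d/2}/p(F)\le c^{-1}e^{\|F\|^2}$, and posterior moments grow at most polynomially.

Let $\mathcal N$ be the linear span, over all scales, of the variables $F_k^2-1-s_k$, $F_k\,v^\top E_k$, and $Q_k(\delta)$. Bias correction supplies terms from $\mathcal N$ automatically, as the next lemma shows.

**Lemma 2.** *Let $\Psi$ be an influence function. If the components of $m(Y;\nu^*)-h(\varphi^*;\nu^*)-\Psi$ belong to $\mathcal N$, then*
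$$\sqrt n(\hat\varphi_{\rm BC}-\varphi^*)=n^{-1/2}\sum_i\Psi(Y^{(i)})+o_p(1).$$
*If $m$ depends in the same smooth way on a tuning value, that value may be replaced by a $\sqrt n$-consistent estimate on both sides of Equation 3.*

*Proof.* Near the population values, $\hat\nu$ is a smooth function of the within-scale second moments. Hence $\hat\nu-\nu^*=\bar\iota+o_p(n^{-1/2})$, where the bar denotes a sample mean and $\iota$ stacks the efficient influence functions of the normal one-factor models. Equation 2, applied to a single normal LV, shows that the components of $\iota$ form a basis of $\mathcal N$. The mean of $\iota$ depends only on within-scale second moments, so $\mathbb E\,\iota\ell_\nu^\top=I$ and $\mathbb E\,\iota\ell_\varphi^\top=0$ whether or not $\eta$ is normal.

Put $e=m-h$. By assumption, $e=\Psi+A\iota$ at $\theta^*$ for some matrix $A$. Differentiating the identity $\mathbb E_\theta\,e=0$ yields $\mathbb E\nabla_\varphi e=-I$ and $\mathbb E\nabla_\nu e=-A$. The implicit function theorem and a Taylor expansion of Equation 3 give
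$$\hat\varphi_{\rm BC}-\varphi^*=\bar e-A(\hat\nu-\nu^*)+o_p(n^{-1/2})=\bar\Psi+o_p(n^{-1/2}).$$
Finally, $e$ has mean zero for every tuning value. Its expected derivative in that value is therefore zero, and estimating the value adds only $o_p(n^{-1/2})$. $\square$

### Existing Efficiency Results for Two-Stage Estimators

Consistent versions of FSR were developed by Wall and Amemiya (2000), Skrondal and Laake (2001), Croon (2002), and Rosseel and Loh (2024). Their precision relative to ML has been studied mainly by simulation (e.g., Devlieger et al., 2016). Liu et al. (2026) give a general ACM formula, and a later version of their paper adds identifiability conditions and places the method within indirect inference (Gourieroux et al., 1993). Song and Hong (2026) derive a sandwich variance for corrected Bartlett scores in partially linear models.

For pseudo ML, the variance added by the first stage has a known general form (Gong & Samaniego, 1981; Parke, 1986). Kuha and Bakk (2023) apply it to latent trait models and report good performance in simulations. Joe (2005) computes two-stage efficiencies for particular copula models. It is also well known that a consistent estimator becomes efficient after one Newton step on the full likelihood (van der Vaart, 1998, Section 5.7), and that moment matching is efficient when the moments span the log-likelihood derivatives (Gallant & Tauchen, 1996). Our two-score estimator rests on that idea. What we add is that two linear summaries of each scale suffice to carry it out.

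Several other ingredients are classical. Sampling variances in the one-factor model were derived by Lord and Wingersky (1971). A two-item scale is not identified alone but is identified when linked to a correlated LV (Bollen, 1989), and our unbounded examples approach this situation. The matrix $P\circ P$ and a threshold of one half also occur in Saunderson et al. (2012), who study exact recovery by minimum trace factor analysis. We know of no earlier sharp worst-case efficiency bound for FSR, or lower bound covering all second stages.

### A General Efficiency Guarantee

If $\nu$ were known, $F$ would be sufficient for $\varphi$. The only thing that ML does better is to estimate the error variance of each score, with help from the other scales. In the proof below, this help lowers a variance term from $T(0)$ to $T(\kappa)$. The score error also contributes a term of size 2 that no estimator avoids. The ratio of the totals is therefore at most $\Gamma(w)$.

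**Proposition 1.** *Suppose that the structural model is regular.*

*(a) There is a statistic $m$, depending on $Y$ only through the Bartlett scores, whose bias-corrected estimator has an ACM $V_{\rm B}$ satisfying*
$$V_{\rm B}\preceq\max_k\Gamma(w_k)\,V_{\rm ML}$$
*in the positive semidefinite order. In particular, $V_{\rm B}\preceq\frac32V_{\rm ML}$ if all scales are balanced. If $\eta$ is normal with an unrestricted correlation matrix, one may take $m=(x_kx_l)_{k<l}$.*

*(b) There is a statistic $m$, depending on $Y$ only through two linear scores per scale, whose bias-corrected estimator has ACM $V_{\rm ML}$.*

*The statistics use $\theta^*$ as a tuning value, which may be replaced by any $\sqrt n$-consistent estimate.*

*Proof.* We construct the efficient influence function and then modify it.

*Step 1: The residual terms.* Let
$$r_k=F_k-\frac{\sqrt{s_k}}{\mathbb E\mu_k^2}\,\mu_k,\qquad \kappa_k=\mathbb E\,r_k^2 .$$
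Because $\mathbb E F_k\mu_k=\sqrt{s_k}$, the variable $r_k$ is the least squares residual of $F_k$ on $\mu_k$. Hence $\mathbb E\,r_k\mu_k=0$ and $\mathbb E\,r_kF_k=\kappa_k$. Also $\kappa_k\le\mathbb E(F_k-\sqrt{s_k}\mu_k)^2=\mathbb E[\mathbb E(N_k\mid F)^2]\le1$. Define
$$\delta_k^\circ=J_k(\kappa_k)^{-1}w_k,\qquad X_k=u_k^\top D(\delta_k^\circ)E_k, \tag{4}$$
$$\zeta_k=Q_k(\delta_k^\circ)+r_kX_k,\qquad \zeta_k^0=Q_k\big(J_k(0)^{-1}w_k\big).$$

Both $\zeta_k$ and $\zeta_k^0$ have conditional mean zero given $F$ and the residuals $E_l$, $l\ne k$. They are thus uncorrelated with functions of those variables. Odd moments of $E_k$ vanish, so Equation 2 gives, within scale $k$,
$$\mathbb E\,\zeta_k\ell_v=0,\qquad \mathbb E\,\zeta_k\ell_\delta=\delta_k^{\circ\top}J_k(\kappa_k)\delta=w_k^\top\delta,\qquad \mathbb E\,\zeta_k^2=T_k(\kappa_k).$$
Likewise, $\mathbb E\,\zeta_k^0\ell_v=0$, $\mathbb E\,\zeta_k^0\ell_\delta=w_k^\top\delta$, and $\mathbb E(\zeta_k^0)^2=T_k(0)$.

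The variable $\zeta_k+T_k(\kappa_k)\tau_k$ differs from $\ell_{\delta_k^\circ}$ by a multiple of $\mu_kX_k$, which has the form $\ell_v$. It therefore lies in the span of the log-likelihood derivatives.

*Step 2: The efficient influence function.* Let $L=(\ell_\xi^\top,\tau_1,\dots,\tau_d)^\top$ and
$$\mathcal I=\mathbb E\,LL^\top+\operatorname{diag}\big(0,\dots,0,\,T_1(\kappa_1)^{-1},\dots,T_d(\kappa_d)^{-1}\big).$$
This matrix is positive definite by A2. Let $\psi(F)$ be the focal components of $\mathcal I^{-1}L$, and define vectors $b_k$ by writing
$$\psi=A\ell_\xi-\sum_kT_k(\kappa_k)\,b_k\tau_k .$$
Computing $\mathcal I^{-1}\mathbb E\,LL^\top$ shows that $\mathbb E\,\psi\ell_{s_k}=0$, $\mathbb E\,\psi\ell_\varphi^\top=I$, and $\mathbb E\,\psi\tau_k=b_k$. By Equation 2, also $\mathbb E\,\psi\ell_v=0$ and $\mathbb E\,\psi\ell_\delta=b_k\,w_k^\top\delta$. Consequently both
$$\Psi^*=\psi-\sum_kb_k\zeta_k\qquad\text{and}\qquad\Psi^{\rm B}=\psi-\sum_kb_k\zeta_k^0$$
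are influence functions. Since $\Psi^*=A\ell_\xi-\sum_kb_k[\zeta_k+T_k(\kappa_k)\tau_k]$, Step 1 shows that $\Psi^*$ is efficient.

Now take
$$m=\psi(F)-\sum_kb_k\,r_k(F)\,X_k. \tag{5}$$
The scores are computed from $\nu$, and $\psi,b_k,r_k,\delta_k^\circ$ from the tuning value. This statistic uses only the scores $F_k$ and $X_k$. It differs from $\Psi^*$ by $\sum_kb_kQ_k(\delta_k^\circ)$, whose components lie in $\mathcal N$. Lemma 2 proves (b).

*Step 3: The comparison.* For $m=\psi(F)$, Lemma 2 gives the influence function $\Psi^{\rm B}$. The variables $(N_k^2-1)/\sqrt2$ are orthonormal, and $b_k=\mathbb E[\psi(N_k^2-1)]/2$. Bessel's inequality shows that $W=\mathbb E\,\psi\psi^\top-2\sum_kb_kb_k^\top$ is positive semidefinite. By Step 1,
$$V_{\rm B}=W+\sum_k[2+T_k(0)]\,b_kb_k^\top,\qquad V_{\rm ML}=W+\sum_k[2+T_k(\kappa_k)]\,b_kb_k^\top. \tag{6}$$
Since $T_k(\kappa_k)\ge T_k(1)$ and $\Gamma\ge1$, Lemma 1 gives the bounds in (a).

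Finally, let $\eta$ be normal with unrestricted correlations. Then $\psi$ is a centered quadratic form in $F$. Up to constants and terms in $\mathcal N$, it equals $G\,(x_kx_l)_{k<l}$ for a square matrix $G$. This matrix is invertible because $\mathbb E\,\psi\ell_\varphi^\top=I$ and $\mathcal N$ is orthogonal to $\ell_\varphi$. Multiplying $m$ by $G$ does not change the solution of Equation 3, so Lemma 2 applies to the products $x_kx_l$. $\square$

*Remark 1.* With normal LVs and unrestricted correlations, the estimator in (a) is Croon's. Any smooth function of the Bartlett score covariance matrix with an invertible focal Jacobian, matched to its probability limit, linearizes to an equivalent statistic. In this case the guarantee therefore covers the usual least squares second stage. For other structural models it concerns $\psi$, and we make no claim about least squares.

*Remark 2.* The bound $\Gamma(w)$ depends only on the measurement model, so it can be estimated before a structural model is chosen. It equals 1.09 for the scales in Study 1 of Liu et al. (2026) and 1.21 for those in their Study 2.

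### Lower Bounds for an Arbitrary Second Stage

In this subsection, $d=2$ and $\eta$ is normal with correlation $\varphi=\rho$, where $0<|\rho|<1$. Thus $\rho$ is the standardized slope of a simple latent regression. Put
$$\epsilon_k=1/s_k,\qquad B=1-\rho^2,\qquad H_1=B+\epsilon_2+\rho^2\epsilon_1,\qquad H_2=B+\epsilon_1+\rho^2\epsilon_2 .$$
Then $H_1=\operatorname{Var}(x_2-\rho x_1)$, and symmetrically for $H_2$.

The quantities in Proposition 1 are now explicit. The conditions $\mathbb E\,\psi\ell_{s_k}=0$ and $\mathbb E\,\psi\ell_\rho=1$ force $\psi=x_1x_2-\rho(x_1^2+x_2^2)/2$ up to a constant. This gives $b_k=-\rho\epsilon_k/2$ and $W=(B+\epsilon_1)(B+\epsilon_2)$. The residual $r_1$ is nonzero, linear in $F$, and uncorrelated with $\eta_1$, so it is a multiple of $x_1-x_2/\rho$. The identities $\mathbb E\,r_1F_1=\mathbb E\,r_1^2=\kappa_1$ then give $r_1=\kappa_1\sqrt{s_1}(x_1-x_2/\rho)$ and the value of $\kappa_1$. In summary,
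$$\kappa_k=\frac{\rho^2\epsilon_k}{H_k},\qquad V_{\rm ML}=(B+\epsilon_1)(B+\epsilon_2)+\frac{\rho^2}4\sum_k\epsilon_k^2\,[2+T_k(\kappa_k)]. \tag{7}$$
The formula for $V_{\rm B}$ is the same, with $T_k(0)$ in place of $T_k(\kappa_k)$.

Let $S$ be the sample covariance matrix about the known mean zero, with blocks $S_{kl}$. A *release* consists of $S_{11}$, $S_{22}$, and the scores $(C_1^\top Y_1^{(i)},C_2^\top Y_2^{(i)})$ of all individuals. Each weight matrix $C_k$ is a function of $(S_{11},S_{22})$ that is continuously differentiable near the population value. At that value it has full column rank and $C_k^\top\lambda_k\ne0$. Bartlett, regression, and summed scores are all of this form. The functions $C_k$ may even be chosen with knowledge of $\theta^*$.

For a single score with population weights $c$, write
$$\frac{c^\top Y_k}{c^\top\lambda_k}=x_k+t_k^\top E_k,\quad t_k\perp u_k,\qquad z_k=w_k+2\sqrt{s_k}\,D(u_k)t_k .$$
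Thus $\|t_k\|^2$ is the error variance of the score in excess of that of the Bartlett score. The entries of $z_k$ are $2c_j\lambda_{kj}/c^\top\lambda_k-w_{kj}$.

**Proposition 2.** *Let $V_C$ be the smallest variance of an influence function of the form*
$$Y_1^\top C_1GC_2^\top Y_2+Y_1^\top A_1Y_1+Y_2^\top A_2Y_2+\text{constant}, \tag{8}$$
*with $C_k$ at its population value. Every sequence of estimators $\hat\rho$ computed from the release, possibly with randomization, satisfies*
$$\lim_{c\to\infty}\ \liminf_{n\to\infty}\ \sup_{\|\theta-\theta^*\|\le c/\sqrt n}n\,\mathbb E_\theta(\hat\rho-\rho)^2\ge V_C. \tag{9}$$
*With one score per scale,*
$$V_C=V^0(t_1,t_2)+\|t_1\|^2\|t_2\|^2, \tag{10}$$
*where*
$$V^0(t_1,t_2)=(B+\epsilon_1)(B+\epsilon_2)+\sum_k\left[H_k\|t_k\|^2+\frac{\rho^2\epsilon_k^2}2\big(1+z_k^\top M_k^{-1}z_k\big)\right].$$
*Bias correction of the product of the two scores has this asymptotic variance. Moreover, $V_{\rm ML}=\min V^0$, and the unique minimizer is*
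$$t_k^\circ=-\frac{\kappa_k}{2\sqrt{s_k}}\,P_kD(\delta_k^\circ)u_k. \tag{11}$$

*Proof.* We first reduce the release to $R=(S_{11},S_{22},C_1^\top S_{12}C_2)$. Given $S$, the distribution of the data matrix is invariant under orthogonal transformations of its $n$ rows. The score matrix is therefore uniform among the matrices with its Gram matrix, and that Gram matrix is a function of $R$. Hence the release can be simulated from $R$ without knowing $\theta$.

Under $\theta^*+a/\sqrt n$, the Wishart density of $\sqrt n(S-\Sigma^*)$ converges locally uniformly to a normal density, where $\Sigma^*$ is the true covariance matrix. The map $S\mapsto R$ has a surjective derivative at $\Sigma^*$, so it can be completed to a local diffeomorphism. A change of variables, Scheffé's lemma, and marginalization show that $\sqrt n[R-R(\Sigma^*)]$ converges in total variation to $\mathsf N(\dot Ra,\Omega)$. Here $\Omega$ is positive definite, and $\dot R$ is the Jacobian in $\theta$ of the population value of $R$.

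The matrix $\dot R$ has full column rank. Its within-scale part determines the nuisance direction by Lemma 1, and its remaining part determines the focal direction because $C_k^\top\lambda_k\neq0$. The distributions of $R$ are thus locally asymptotically normal, with nonsingular information $\dot R^\top\Omega^{-1}\dot R$.

For such a family, the local asymptotic minimax theorem bounds the left side of Equation 9 from below by the focal entry of the inverse information (Hájek, 1972; van der Vaart & Wellner, 1996, Theorem 3.11.5). By the Gauss–Markov theorem, this entry is the smallest variance of an influence function obtained from the linearization of $R$. Those linearizations are exactly the forms in Equation 8. This proves Equation 9.

Now consider one score per scale. Within-scale moments do not involve $\rho$, so the condition $\mathbb E\,\Psi\ell_\rho=1$ fixes the coefficient of the cross product. Up to a constant,
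$$\Psi=(x_1+t_1^\top E_1)(x_2+t_2^\top E_2)+\sum_k\big(\alpha_kx_k^2+x_k\,y_k^\top E_k+E_k^\top A_kE_k\big),$$
where now $y_k\perp u_k$ and $A_k=P_kA_kP_k$ is symmetric. Setting the derivatives of $\mathbb E_\theta\Psi$ in $s_k$, $v$, and $\delta$ to zero gives, in turn,
$$\alpha_k=-\rho/2,\qquad y_k=-\rho t_k,\qquad (A_k)_{jj}=\rho\epsilon_kz_{kj}/2 .$$
Therefore, up to a constant,
$$\Psi=\psi+t_1^\top E_1(x_2-\rho x_1)+t_2^\top E_2(x_1-\rho x_2)+\sum_kE_k^\top A_kE_k+(t_1^\top E_1)(t_2^\top E_2). \tag{12}$$

The terms of Equation 12 are uncorrelated, and $\operatorname{Var}(E^\top AE)=2\operatorname{tr}A^2$. Let $e_j$ be the $j$th coordinate vector. The diagonal constraints prescribe the inner products of $A$ with the matrices $Pe_je_j^\top P$, whose Gram matrix is $M$. The minimum of $2\operatorname{tr}A^2$ is therefore $\rho^2\epsilon^2z^\top M^{-1}z/2$, attained at a matrix of the form $PD(\delta)P$. Adding the variances gives Equation 10. The minimizer differs from the centered product of the scores by an element of $\mathcal N$, so Lemma 2 proves attainment.

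The last term of Equation 12 is orthogonal to all log-likelihood derivatives. Deleting it from the minimizer leaves an influence function with variance $V^0(t_1,t_2)$. The efficient influence function $\Psi^*$ is a quadratic form whose between-scale part is
$$x_1x_2+x_2\,t_1^{\circ\top}E_1+x_1\,t_2^{\circ\top}E_2, \tag{13}$$
as follows by substituting the values of $b_k$ and $r_k$. It therefore belongs to this family, with $t_k=t_k^\circ$. Its uniqueness proves the last assertion. $\square$

*Remark 3.* Equation 10 explains why one score falls short. ML tilts both scores away from the Bartlett weights. The product of two tilted scores contains the term $(t_1^\top E_1)(t_2^\top E_2)$, which is pure noise. With two scores per scale, that term can be left out.

*Remark 4.* Some restriction on the weights is unavoidable. If they could depend freely on $S_{12}$, the ML estimate itself could be encoded in the variance of a score.

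We can now prove sharpness. For Bartlett scores, $t_k=0$ and $V_C=V_{\rm B}$. Let $V_1$ be the minimum of Equation 10 over all weights. If the LVs were observed, the sample correlation would have asymptotic variance $B^2$. Define the inflation factors $K_{\rm ML}=V_{\rm ML}/B^2$ and $K_1=V_1/B^2$.

**Proposition 3.** *In the normal model with two LVs, the following statements hold for every $\rho$ with $0<|\rho|<1$.*

*(a) The supremum of $V_{\rm B}/V_{\rm ML}$ over balanced scales is $3/2$.*

*(b) Fix $s_1,s_2>0$ and $a\in(1/2,1)$. Over three-item scales with these values of $s_k$ and largest share $a$, the ratio $V_{\rm B}/V_{\rm ML}$ is unbounded.*

*(c) For all scales,*
$$K_{\rm ML}\le K_1\le\frac{(K_{\rm ML}+1)^2}4 .$$
*The first inequality is an equality if and only if at least one scale has equal shares. For every $K>1$, there is a sequence of models with three-item scales and reliabilities tending to one along which $K_{\rm ML}\to K$ and $K_1\to(K+1)^2/4$. In particular, $V_1/V_{\rm ML}$ is unbounded.*

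*(d) Fix $\nu$, with distinct shares within each scale. If the same weights $C_1,C_2$ give $V_C=V_{\rm ML}$ throughout an open interval around $\rho$, then each $C_k$ has $p_k$ columns.*

*Proof.* (a) The upper bound is Proposition 1. For the lower bound, give the first scale $p$ items, one with share $1/2$ and the others with equal shares. Then $Me_1=w/2$, so $w^\top M^{-1}w=1$ and
$$\Gamma(w)=\frac32-\frac1{2(p-1)} .$$
Fix the second scale and let $\epsilon_1\to\infty$. Then $\kappa_1\to1$, and the terms in $\epsilon_1^2$ dominate Equation 7. Hence $V_{\rm B}/V_{\rm ML}\to\Gamma(w)$. Now let $p\to\infty$.

(b) Give both scales the shares $(a,1-a-\gamma,\gamma)$ and let $\gamma\downarrow0$. For $y=(a,a-1,0)^\top$, Equation 1 gives
$$y^\top My\to0,\qquad y^\top w\to2a-1,\qquad y^\top[D(w)-ww^\top]y\to a(1-a). \tag{14}$$
Thus $T(0)\ge2(y^\top w)^2/y^\top My\to\infty$, and $V_{\rm B}\to\infty$.

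Each $\kappa_k$ is positive and does not depend on $\gamma$. Put $j_1=(1-a,a)^\top$ and $j_2=(1,-1)^\top$. The limit of $J(\kappa)$ is block diagonal, with positive definite blocks $\frac12j_1j_1^\top+\kappa a(1-a)j_2j_2^\top$ and $\frac12$. Since $(a,1-a)^\top=j_1+(2a-1)j_2$,
$$T(\kappa)\to2+\frac{(2a-1)^2}{\kappa\,a(1-a)} . \tag{15}$$
So $V_{\rm ML}$ stays bounded.

(c) The minimum $V_1$ is attained because $H_k>0$. By Proposition 2, $V_1\ge V_{\rm ML}$, with equality exactly when $t_1^\circ=0$ or $t_2^\circ=0$. By Equation 11, $t^\circ=0$ exactly when $\delta^\circ$ is a multiple of the vector of ones, $\mathbf 1$. Since $J(\kappa)\mathbf 1=(\mathbf 1-w)/2$, this happens exactly when the shares are equal.

Next, $H_k\ge B$ gives $V_{\rm ML}\ge B^2+B(\|t_1^\circ\|^2+\|t_2^\circ\|^2)$. By the arithmetic–geometric mean inequality,
$$V_1\le V_{\rm ML}+\|t_1^\circ\|^2\|t_2^\circ\|^2\le V_{\rm ML}+\frac{(V_{\rm ML}-B^2)^2}{4B^2}=B^2\,\frac{(K_{\rm ML}+1)^2}4 .$$

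For sharpness, use the models in (b) with $\epsilon_1=\epsilon_2=\epsilon$, and put $\chi=\epsilon(2a-1)^2/[4a(1-a)]$. As $\gamma\downarrow0$, Equations 7 and 15 give
$$V_{\rm ML}\to\bar V=(B+\epsilon)^2+2\rho^2\epsilon^2+2H_1\chi .$$
By the upper bound just proved, $V_1$ stays bounded. Hence $z^\top M^{-1}z$ stays bounded at the optimal weights of each scale, and
$$(y^\top z)^2\le(y^\top My)(z^\top M^{-1}z)\to0 .$$
The definition of $z$ and Equation 14 now give $2\sqrt s\,|y^\top D(u)t|\to2a-1$. Because $t\perp u$,
$$|y^\top D(u)t|^2\le\|t\|^2\,y^\top[D(w)-ww^\top]y .$$
It follows that $\liminf\|t_k\|^2\ge\chi$ for both scales. Equation 10 then gives $\liminf V_1\ge\bar V+\chi^2$.

For each $\epsilon$, choose $a$ so that $\chi=(K-1)B/2$, and let $\epsilon\downarrow0$. Then $\bar V\to KB^2$ and $\bar V+\chi^2\to B^2(K+1)^2/4$. A diagonal sequence in $(\epsilon,\gamma)$, together with the upper bound, proves the claim. The reliabilities $1/(1+\epsilon)$ tend to one.

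(d) If $V_C=V_{\rm ML}$, uniqueness of $\Psi^*$ implies that Equation 13 is a bilinear form in the released scores. Since $t_2^\circ\ne0$, both $x_1$ and $t_1^{\circ\top}E_1$ are linear combinations of the scores of the first scale. So is $u_1^\top D(\delta_1^\circ)Z_1=X_1+T_1(\kappa_1)F_1$.

By Equation 1, for all but finitely many $\kappa$ the vector $J(\kappa)^{-1}w$ is a nonzero multiple of
$$\left(\frac{w_j}{1-2(1-\kappa)w_j}\right)_{j=1}^{p_1}.$$
As $\rho$ ranges over an interval, so does $\kappa_1$. The displayed coordinates are rational functions of $\kappa$ with distinct poles, so they are linearly independent. The vectors $D(\delta_1^\circ)u_1$ therefore span $\mathbb R^{p_1}$, and $C_1$ has rank $p_1$. The same argument applies to $C_2$. $\square$

*Remark 5.* The jump at one half concerns the worst case. The examples in (b) are nearly two-item scales, and those in (a) have very low reliability. For a given unbalanced scale the loss may be small, and $\Gamma(w)$ still bounds it.

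## Algorithms

The construction in Proposition 1(b) changes only the initial statistic in the procedure of Liu et al. (2026).

**Algorithm 1.** *Efficient bias correction with two scores per scale*

1. Fit each scale separately to obtain $\hat\nu$, and compute the scores $F_k$.
2. Obtain a $\sqrt n$-consistent pilot estimate, for example by ordinary bias-corrected FSR.
3. At the pilot estimate, compute $r_k$, $\kappa_k$, $\delta_k^\circ$, $\psi$, and $b_k$.
4. Compute the second scores $X_k$ by Equation 4. The item responses are not needed after this step.
5. Solve Equation 3 with the statistic in Equation 5, holding the pilot estimate fixed.

*Remark 6.* For two normal LVs, no iteration is needed after Step 1. The statistic in Equation 13 has mean $\rho$ and satisfies the condition of Lemma 2 with $\Psi^*$. An efficient estimator is therefore the sample mean of
$$x_1x_2-\frac{\kappa_1}{2\sqrt{s_1}}X_1x_2-\frac{\kappa_2}{2\sqrt{s_2}}X_2x_1 .$$
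Here $\kappa_k$ is given by Equation 7, with the sample mean of $x_1x_2$ as the pilot value of $\rho$.

## Numerical Examples

### Models and Candidate Estimators

We evaluate Equations 7 and 10 for two normal models, each with $\rho=.6$ and two identical scales. No simulation is involved. Example 1 is the design of Study 1 in Liu et al. (2026), with communalities .7, .6, .5, .4, and .3. Its largest share is .39. Example 2 has three standardized items with loadings .8, .5, and .2. Its largest share is .83. For each type of score, Table 1 reports the variance of the best possible second stage.

**Table 1.** *Asymptotic variance and efficiency for the standardized slope*

| Scores | Example 1: Variance | Example 1: Efficiency | Example 2: Variance | Example 2: Efficiency |
|---|---|---|---|---|
| Bartlett or regression | 0.6691 | .9997 | 8.161 | .269 |
| Summed | 0.7913 | .845 | 2.925 | .752 |
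| One score with $t_k=t_k^\circ$ | 0.6689 | 1.000 | 2.282 | .964 |
| Two scores, or ML | 0.6689 | 1 | 2.199 | 1 |

*Note.* Variances refer to $\sqrt n(\hat\rho-\rho)$. Efficiency is $V_{\rm ML}$ divided by the variance.

### Results

In Example 1, Bartlett scores lose almost nothing, which is in line with the published simulation. Summed scores lose 15%. That loss is easy to miss, since the standard errors at $n=500$ are .037 and .040.

In Example 2, the ranking is reversed. Summed scores are less reliable than Bartlett scores (.52 versus .68), yet they yield little more than a third of the variance. The reason is that the error variance of the Bartlett score is poorly determined by its own scale, and bias correction has to estimate it.

## Discussion

We have bounded the efficiency of bias-corrected FSR for standardized parameters under linear-normal, independent-cluster measurement. With balanced scales and a suitable second stage, the consistency result of Liu et al. (2026) can be strengthened to an efficiency of at least 2/3. For Bartlett scores, neither the constant nor the permitted share can be increased.

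The results have two practical implications. First, the choice of score matters after bias correction, and the most reliable score need not be the best one. The quantity $\Gamma(w)$ gives a simple check of whether Bartlett scores are adequate. Second, a data provider who can compute a pilot estimate for the intended structural model can preserve full efficiency by releasing one extra score per scale along with the measurement estimates.

Several limitations remain. First, the constant 3/2 is proved for standardized LVs. Coefficients scaled by a marker item, such as those reported in Studies 1 and 2 of Liu et al. (2026), also depend on an individual loading and are not covered. Second, the proofs use the independence of scores and residuals under normal errors. We do not know whether a universal constant exists for item response models. Third, the lower bounds concern linear scores, although the second stage is unrestricted. Fourth, all statements are asymptotic and assume a correct model. The second score draws on the structural model, so it may give up some of the robustness that motivates separate calibration. For nonnormal LVs, the statistics also require posterior moments, which can be costly to compute.
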